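\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{{(\boldsymbol{\varepsilon})}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Excess Risk Bound for\\ Classification Under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under local differential privacy (LDP), a classifier is trained on noised data but judged on clean data. Qin and Bai (2026) bound its clean excess risk by its noised excess risk, two drift terms, and $3/4$ of the total variation distance between the feature distributions. We prove this theorem from one pointwise inequality and one change of measure. The proof needs no densities and no decomposition of the risk, and it lowers $3/4$ to the optimal constant $1/2$. Qin and Bai derive two further bounds from their theorem, for model reversal and for model averaging. We show that both are false as stated, and we prove corrected versions.
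\end{abstract}

\section{Introduction}\label{sec:intro}
People who share sensitive records often cannot trust the party that collects them. Local differential privacy addresses this by having each person randomize their record before releasing it.

\begin{definition}[$\varepsilon$-LDP, \citealp{kasiviswanathan2011}]
A randomized map $\mathcal M$ is $\varepsilon$-LDP if $\Prob(\mathcal M(u)\in A)\le e^{\varepsilon}\,\Prob(\mathcal M(u')\in A)$ for all inputs $u,u'$ and all measurable sets $A$.
\end{definition}

The randomization changes the distribution from which a classifier learns. \citet{qinbai2026} treat this as a transfer learning problem and state three excess risk bounds. The first, their Theorem~4, applies to an arbitrary classifier. We call it the main theorem, since the other two are derived from it. Their Theorem~5 concerns a classifier whose sign may be reversed after a private evaluation, and their Theorem~6 concerns an average of such classifiers. Throughout, we refer to the statements and numbering of the arXiv version. Our contributions are as follows:
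\begin{enumerate}
\item \textbf{A Simpler Proof.} We prove the main theorem in a few lines, for any two distributions and any measurable classifier (Theorem~\ref{thm:main}). No auxiliary result is used.
\item \textbf{The Optimal Constant.} The same proof improves the coefficient of the total variation distance from $3/4$ to $1/2$, and this value is attained.
\item \textbf{Reversal and Averaging.} The two derived bounds cannot be proved as stated, because they have counterexamples (Propositions~\ref{prop:mr} and~\ref{prop:ma}). Theorems~\ref{thm:mr} and~\ref{thm:ma} are modified statements that do hold.
\end{enumerate}

Section~\ref{sec:refs} discusses earlier work and Section~\ref{sec:meth} fixes the setting. Section~\ref{sec:thm} states the results, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:refs}
We describe the closest results and the origin of each idea that we use.

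\textbf{Classification Under LDP.}
\citet{berrett2019} and \citet{ma2024} obtain minimax rates for locally private classification. The bound of \citet{qinbai2026}, which builds on \citet{qin2024}, instead holds for every classifier. Theirs is the only proof of it that we know. It writes the excess risk as a sum of three differences and splits each feature density into a common part and a remainder. It then compares the two distributions twice, once for the risk of the classifier and once for the Bayes risk.

\textbf{Transfer Learning.}
The closest earlier argument is Theorem~1 of \citet{bendavid2010}. It compares source and target \emph{risks} by exchanging the labeling function and the marginal distribution one at a time. We use the same two exchanges. Our observation is that they should be applied to the conditional \emph{excess} risk, so that the Bayes risks never have to be compared. Writing the excess risk as the integral of its conditional version is classical \citep[Chapter~2]{devroye1996}. \citet{chen2026} also compare excess risks pointwise, to convert the excess hinge risk under a training mixture into a target guarantee.

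\textbf{Evaluation and Voting.}
Our corrected bounds rely on standard tools. One is the concentration of randomized responses \citep{warner1965,hoeffding1963}. Another is the factor-two argument for majority votes \citep{langford2002,germain2015}, which we apply with the Bayes classifier in place of the label. The idea of analyzing $-f$ by flipping the noised labels is taken from \citet{qinbai2026}.

\section{Classification under LDP}\label{sec:meth}
This section recalls the setting and procedures of \citet{qinbai2026}. The main theorem needs only the first paragraph of Section~\ref{ssec:nota}.

\subsection{Data and Notation}\label{ssec:nota}
A fixed representation function turns each client's input into a feature $Z$ in a measurable space $\mathcal Z$, and the label is $Y\in\{-1,1\}$. Let $P$ be the law of $(Z,Y)$, with marginal $P_Z$ and $\eta(z)=\Prob(Y=1\mid Z=z)$. Let $P^\ve$, $P_Z^\ve$ and $\eta^\ve$ be the same objects for the privatized pair. We fix arbitrary $[0,1]$-valued versions of $\eta$ and $\eta^\ve$ on $\mathcal Z$. With $\sign(0)=1$, the Bayes classifiers are $h^*=\sign(\eta-\frac12)$ and $h^{*\ve}=\sign(\eta^\ve-\frac12)$. The excess risk of a measurable $f:\mathcal Z\to\R$ is
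\[
L_P(f)=P\{Yf(Z)\le0\}-P\{Yh^*(Z)\le 0\},
\]
and $L_{P^\ve}(f)$ is defined likewise from $P^\ve$ and $h^{*\ve}$. We keep the normalization of Qin and Bai,
\[
\dtv=\dtv(P_Z,P_Z^\ve)=2\sup_A\bigl|P_Z(A)-P_Z^\ve(A)\bigr|.
\]

For $\mathcal Z=\R^d$, their privacy mechanism releases
\begin{equation}\label{eq:mech}
(Z+\delta,\ \xi Y),\qquad \xi\in\{-1,1\},\quad \Prob(\xi=1)=\frac{e^{\varepsilon_y}}{1+e^{\varepsilon_y}},
\end{equation}
where $(Z,Y)$, $\delta$ and $\xi$ are independent. If $Z\in[-1,1]$, Laplace noise $\delta$ of scale $2/\varepsilon_z$ makes the release $(\varepsilon_z+\varepsilon_y)$-LDP. They also allow protecting only the label ($\delta=0$) or only the feature ($\xi=1$). We abbreviate
\[
\theta=\E\xi=\frac{e^{\varepsilon_y}-1}{e^{\varepsilon_y}+1},\qquad m=\eta-\tfrac12,\qquad m^\ve=\eta^\ve-\tfrac12,\qquad \Delta=\E_{P_Z}\bigl[|m|-|m^\ve|\bigr].
\]
The accuracy of $h^*$ under $P$ is then $\frac12+\E_{P_Z}|m|$.

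\subsection{Model Reversal and Model Averaging}\label{ssec:mrma}
Weak classifiers $f^{(1)},\dots,f^{(B)}$ are fitted on random subsamples of the privatized training set. In the results on reversal and averaging we assume $P_Z(f^{(b)}=0)=0$. Thus, if $f^{(b)}$ has accuracy $r^{(b)}=P\{Yf^{(b)}(Z)>0\}$, then $-f^{(b)}$ has accuracy $1-r^{(b)}$.

\textbf{Evaluation.} Each $f^{(b)}$ is sent to $n_1$ fresh independent clients from $P$. Each client reports one bit saying whether the prediction was correct, and is truthful with probability $q=e^{\varepsilon_v}/(1+e^{\varepsilon_v})$. If $\hat r^{(b)}$ is the mean report, then $\tilde r^{(b)}=(\hat r^{(b)}+q-1)/(2q-1)$ has expectation $r^{(b)}$.

\textbf{Reversal.} Set $f^{*(b)}=-f^{(b)}$ if $\tilde r^{(b)}<\frac12$, and $f^{*(b)}=f^{(b)}$ otherwise. Its estimated accuracy is $\tilde r^{*(b)}=\max\{\tilde r^{(b)},1-\tilde r^{(b)}\}$.

\textbf{Averaging.} Given a cutoff $r_0\in(\frac12,1)$, let $B_0$ count the indices with $\tilde r^{*(b)}>r_0$. If $B_0\ge1$, take weights $w_b\propto\max\{\tilde r^{*(b)}-r_0,0\}$ that sum to one, and define the average and the weighted vote by
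\[
f^\dagger=\sum_b w_bf^{*(b)},\qquad f^{\mathrm{vote}}=\sign\Bigl(\sum_b w_b\sign f^{*(b)}\Bigr).
\]
Qin and Bai analyze the first rule and mention weighted voting as an alternative.

\section{Theoretical Guarantees under LDP}\label{sec:thm}
We begin with the main theorem and then turn to reversal and averaging.

\begin{theorem}\label{thm:main}
For any distributions $P$ and $P^\ve$ on $\mathcal Z\times\{-1,1\}$ and any measurable $f:\mathcal Z\to\R$,
\[
L_P(f)\le L_{P^\ve}(f)+\frac12\,\dtv(P_Z,P_Z^\ve)+\E_{P_Z}\bigl|\eta-\eta^\ve\bigr|+\E_{P_Z}\Bigl[\bigl|\eta-\tfrac12\bigr|-\bigl|\eta^\ve-\tfrac12\bigr|\Bigr].
\]
\end{theorem}

Theorem~4 of \citet{qinbai2026} is this inequality for a trained classifier $f=f^{(b)}$, with $3/4$ in place of $1/2$. It therefore follows for every training sample. The proof is shorter and the constant is smaller for the same reason. Changing the marginal in the conditional risk, which lies in $[0,1]$, costs $\frac12\dtv$. Doing so in the conditional Bayes risk, which lies in $[0,\frac12]$, costs another $\frac14\dtv$. But their difference also lies in $[0,1]$, so a single change of marginal suffices.

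The constant $1/2$ is optimal. Let $Y\equiv1$ and protect only the feature, so that $\eta=\eta^\ve=1$ and the last two terms vanish. Let $A$ be a positive set in a Hahn decomposition of $P_Z-P_Z^\ve$, and let $f$ equal $-1$ on $A$ and $1$ elsewhere. Then $L_P(f)-L_{P^\ve}(f)=P_Z(A)-P_Z^\ve(A)=\frac12\dtv$.

For reversal we drop the index $b$ and condition on the training data. Theorem~5 of Qin and Bai asserts that
\begin{equation}\label{eq:qb5}
L_P(f^*)\le L_{P^\ve}(f)+\tfrac34\dtv+2\Delta
\end{equation}
with probability at least $\Phi\bigl(\sqrt{n_1}\,|r-\frac12|/\sqrt{r(1-r)}\bigr)$, where $\Phi$ is the standard normal distribution function. Both the inequality and the probability can fail.

\begin{proposition}\label{prop:mr}
\textup{(i)} For every $\varepsilon_y>\log3$ there are a law $P$ on $[-1,1]\times\{-1,1\}$, a Laplace mechanism~\eqref{eq:mech} and a classifier $f$ such that \eqref{eq:qb5} fails both for $f^*=f$ and for $f^*=-f$.

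\textup{(ii)} There are $P$ and $f$ with the following property. If only the label is protected, $n_1$ is odd, and $\varepsilon_y=\varepsilon_v$ is small enough, then \eqref{eq:qb5} holds with less than the asserted probability.
\end{proposition}

The original derivation equates $\min\{\E_{P_Z}|m-m^\ve|,\E_{P_Z}|m+m^\ve|\}$ with $\Delta$, although in general this minimum is only bounded below by $\Delta$. It also uses a normal approximation that leaves out the noise in the reports. The next theorem repairs both steps.

\begin{theorem}\label{thm:mr}
With probability at least $1-\exp\{-2n_1(2q-1)^2(r-\frac12)^2\}$,
\[
L_P(f^*)\le L_{P^\ve}(f)+\tfrac12\dtv+\min\bigl\{\E_{P_Z}|m-m^\ve|,\ \E_{P_Z}|m+m^\ve|\bigr\}+\Delta .
\]
If $P^\ve$ comes from~\eqref{eq:mech} with $\varepsilon_y\le\log3$, then on the same event $L_P(f^*)\le\frac12\dtv+2\Delta$, and in particular \eqref{eq:qb5} holds.
\end{theorem}

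Thus, when the better sign is selected, \eqref{eq:qb5} is valid for all distributions, classifiers and feature noise exactly when $\varepsilon_y\le\log3$. The proof shows that in this range it is a consequence of the accuracy being at least $1/2$.

For averaging, consider the accuracy of $f^{*(b)}$ at a point $z$, which is random through the training and evaluation samples. Let $r_{z,1}$ be the upper endpoint of its support, and assume that there is mass near this endpoint. Theorem~6 of Qin and Bai asserts that, if $B_0/B\to0$ as $B\to\infty$, then asymptotically in probability
\begin{equation}\label{eq:qb6}
L_P(f^\dagger)\le L_{P^\ve}(f^\dagger)+\tfrac34\dtv+2\,\E_{P_Z}\bigl[|m(z)|+\tfrac12-r_{z,1}\bigr].
\end{equation}

\begin{proposition}\label{prop:ma}
For every $\varepsilon_y\in(0,\infty)$ there is an example, with only the label protected, in which $\Prob(B_0\ge1)\to1$ and $B_0/B\to0$ in probability, but the left side of~\eqref{eq:qb6} exceeds the right side by $(1-\theta)/2$ whenever $B_0\ge1$.
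\end{proposition}

The difficulty is that $r_{z,1}$ may be attained by different classifiers at different points, whereas the weights depend only on overall accuracy. We obtain a valid bound by using the best overall accuracy instead and making the evaluation consistent.

\begin{theorem}\label{thm:ma}
Condition on the training set, and suppose that $f^{(1)},f^{(2)},\dots$ are then i.i.d. Let $\bar r$ be the essential supremum of $\max\{r^{(1)},1-r^{(1)}\}$. Let $B\to\infty$ with $\varepsilon_v$ fixed and $n_1/\log B\to\infty$. Suppose that the cutoffs satisfy $\Prob(B_0\ge1)\to1$ and $B_0/B\to0$ in probability. Then
\[
L_P(f^{\mathrm{vote}})\le2\,\E_{P_Z}\bigl[|m|+\tfrac12-\bar r\bigr]+o_{\Prob}(1).
\]
If the weak classifiers lie in a linear space of fixed dimension $p$, the same bound holds for $\sign f^\dagger$ with $p+1$ in place of $2$.
\end{theorem}

This bound has the form of the last term of~\eqref{eq:qb6}. The other two terms are not needed, because the evaluation clients measure accuracy under $P$ itself.

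\section{Conclusion}\label{sec:conc}
The excess risk bound of Qin and Bai follows from comparing conditional excess risks at each point and then changing the marginal once. This also gives the best constant. Their bounds for reversal and averaging need the changes described above. Our counterexamples concern those two statements and have no bearing on the privacy guarantees or the experiments in their paper.

\appendix
\section{Theoretical Analysis}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a score $t\in\R$ and a label probability $s\in[0,1]$, let
\[
\rho(t,s)=\bigl[s\,I\{t\le0\}+(1-s)\,I\{t\ge0\}\bigr]-\bigl[\tfrac12-|s-\tfrac12|\bigr].
\]
The first bracket is the conditional risk, and the second is the conditional Bayes risk $\min\{s,1-s\}$. Hence $0\le\rho\le1$, $L_P(f)=\E_{P_Z}\rho(f,\eta)$ and $L_{P^\ve}(f)=\E_{P_Z^\ve}\rho(f,\eta^\ve)$. The first bracket equals $s$, $1-s$ or $1$, so it is $1$-Lipschitz in $s$. Therefore, at every point,
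\[
\rho(f,\eta)\le\rho(f,\eta^\ve)+|\eta-\eta^\ve|+|\eta-\tfrac12|-|\eta^\ve-\tfrac12|.
\]
Integrate against $P_Z$. The result follows because $g=\rho(f,\eta^\ve)$, like any measurable function with values in $[0,1]$, satisfies
\begin{equation}\label{eq:tv}
\E_{P_Z}g-\E_{P_Z^\ve}g=\int_0^1\bigl[P_Z(g>u)-P_Z^\ve(g>u)\bigr]\,du\le\tfrac12\dtv .
\end{equation}
\end{proof}

The remaining proofs concern only reversal and averaging. They use two more facts. First, the definition of $\rho$ shows that if $f\ne0$ almost surely, then
\begin{equation}\label{eq:excess}
L_P(f)=\E_{P_Z}\bigl[2|m|\,I\{\sign f\ne h^*\}\bigr],
\end{equation}
and likewise under $P^\ve$. Second, by the inequality of \citet{hoeffding1963}, a mean of $n$ independent $[0,1]$-valued variables exceeds its expectation by $t>0$ or more with probability at most $e^{-2nt^2}$. Applied to the reports and to their complements, this gives, for either sign,
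\begin{equation}\label{eq:hoeff}
\Prob\bigl\{\pm(\tilde r^{(b)}-r^{(b)})\ge t\ \big|\ f^{(b)}\bigr\}\le\exp\{-2n_1(2q-1)^2t^2\}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:mr}]
(i) Since $\theta>\frac12$, we can choose first $\alpha\in(0,\frac12)$ and then $\lambda>0$ so small that
\begin{equation}\label{eq:choice}
2\theta\alpha^2+\tfrac34\lambda+2(1-\theta)\alpha<\alpha .
\end{equation}
Let $Z$ be uniform on $[-1,1]$ and let $\delta$ be Laplace with scale $\lambda$. For a positive integer $k$, let $u_k(z)$ be the fractional part of $kz$. Put $m=\frac12I\{u_k<2\alpha\}$, and let $f$ equal $-1$ on $\{u_k<\alpha\}$ and $1$ elsewhere. The asserted bound places no restriction on the learning algorithm, so $f$ is an admissible output. Since $u_k(Z)$ is uniform on $[0,1)$, we have $\E_{P_Z}|m|=\alpha$, and \eqref{eq:excess} gives
\[
L_P(f)=L_P(-f)=\alpha .
\]

We now bound the right side of~\eqref{eq:qb5} as $k\to\infty$. The function $m$ has mean $\alpha$ on each period of length $1/k$. By Bayes' rule and the uniform continuity of the Laplace density, for every $z$,
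\[
0\le m^\ve(z)=\theta\,\frac{\int_{-1}^1e^{-|z-x|/\lambda}\,m(x)\,dx}{\int_{-1}^1e^{-|z-x|/\lambda}\,dx}\longrightarrow\theta\alpha .
\]
Neither $P_Z$ nor $P_Z^\ve$ depends on $k$, so by bounded convergence this limit also holds in $L^1$ of both measures. Moreover, $u_k(Z+\delta)$ is uniform on $[0,1)$, as one sees by conditioning on $\delta$. Hence
\[
\Delta\to(1-\theta)\alpha,\qquad L_{P^\ve}(f)=\E_{P_Z^\ve}\bigl[2m^\ve I\{u_k<\alpha\}\bigr]\to2\theta\alpha^2 .
\]
Shifting $Z$ by $t$ changes the probability of any set by at most $|t|/2$, so $\dtv\le\E|\delta|=\lambda$. By~\eqref{eq:choice}, the right side of~\eqref{eq:qb5} is less than $\alpha$ for large $k$.

(ii) Let $\eta\equiv\frac34$ and $f\equiv1$, so that $r=\frac34$. The right side of~\eqref{eq:qb5} is $(1-\theta)/2$, while $L_P(f)=0$ and $L_P(-f)=\frac12$. So \eqref{eq:qb5} holds exactly when $f$ is not reversed. As $\varepsilon_v\to0$ the reports become fair coins, and for odd $n_1$ the probability of this event tends to $\frac12$. The asserted probability is $\Phi(\sqrt{n_1/3})>\frac12$, whatever the value of $\varepsilon_v$.
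\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mr}]
If $r=\frac12$, both signs are equally good. Otherwise apply~\eqref{eq:hoeff} with $t=|r-\frac12|$. In both cases, with the stated probability,
\[
L_P(f^*)=\min\{L_P(f),L_P(-f)\}.
\]
Bound $L_P(f)$ by Theorem~\ref{thm:main}. Bound $L_P(-f)$ by the same theorem after flipping the label in $P^\ve$. The flip keeps the marginal, replaces $m^\ve$ by $-m^\ve$, and gives $-f$ the excess risk $L_{P^\ve}(f)$. The smaller of the two bounds is the first claim.

Now let $\varepsilon_y\le\log3$, that is, $\theta\le\frac12$. By the independence in~\eqref{eq:mech}, $m^\ve(Z+\delta)=\theta\,\E[m(Z)\mid Z+\delta]$. Jensen's inequality gives $2\E_{P_Z^\ve}|m^\ve|\le\E_{P_Z}|m|$. Then \eqref{eq:tv} with $g=2|m^\ve|$ gives $2\E_{P_Z}|m^\ve|\le\E_{P_Z}|m|+\frac12\dtv$. On the event above $f^*$ has accuracy at least $\frac12$, so
\[
L_P(f^*)\le\E_{P_Z}|m|\le\tfrac12\dtv+2\Delta .\qedhere
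\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ma}]
Let $Z$ be uniform on $[-1,1]$, $Y=\sign Z$ and $\delta=0$. Let each weak classifier be the constant $\pm1$ given by the majority of an odd number of privatized labels. Its accuracy is $\frac12$, so the reports are independent fair coins, independent of the training data.

Fix $r_0\in(\frac12,1)$ and take $n_1=\lfloor\frac12\log_2B\rfloor$ for $B\ge4$. Then $B_0$ is binomial with parameters $B$ and $\pi_B=\Prob(\tilde r^{*(1)}>r_0)$. The law of large numbers gives $\pi_B\to0$. If all its reports equal one, then $\tilde r^{(1)}\ge1$, so $\pi_B\ge2^{-n_1}\ge B^{-1/2}$. Hence $B_0/B\to0$ in probability and $\Prob(B_0\ge1)\to1$.

By symmetry, $f^{*(b)}$ is equally likely to be $1$ or $-1$. Its accuracy at any $z$ is thus equally likely to be $0$ or $1$, and $r_{z,1}=1$. Since $|m|=\frac12$ and $\dtv=0$, the right side of~\eqref{eq:qb6} equals $L_{P^\ve}(f^\dagger)$. The function $f^\dagger$ is constant and the label is uniform under both laws, so $f^\dagger$ has the same risk under both. The Bayes risks are $0$ and $(1-\theta)/2$. Therefore $L_P(f^\dagger)-L_{P^\ve}(f^\dagger)=(1-\theta)/2$.

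Qin and Bai write the support of the pointwise accuracy as an interval. For deterministic predictions this accuracy is $\eta(z)$ or $1-\eta(z)$, so we have read the interval as the convex hull of the support. If randomized predictions are allowed, the support can be made a full interval. Let each weak classifier ignore $z$ and predict $1$ with probability $(1+Z_1)/2$, where $Z_1$ is its first training feature. The pointwise accuracy is then uniform on $[0,1]$. The argument is unchanged, because the value of $f^\dagger$ is still independent of the test pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ma}]
Let $e_B=\max_{b\le B}|\tilde r^{(b)}-r^{(b)}|$. By~\eqref{eq:hoeff} and a union bound, $e_B\to0$ in probability. Each $\tilde r^{*(b)}$ is within $e_B$ of $\max\{r^{(b)},1-r^{(b)}\}$, and also within $e_B$ of the true accuracy of $f^{*(b)}$.

Fix $t>0$. The fraction of indices with $\max\{r^{(b)},1-r^{(b)}\}>\bar r-t$ converges to a positive constant, while $B_0/B\to0$. So, with probability tending to one, some such index misses the cutoff, and this forces $r_0>\bar r-t-e_B$. Every $f^{*(b)}$ with $w_b>0$ then has accuracy above $\bar r-t-2e_B$, that is,
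\begin{equation}\label{eq:each}
L_P(f^{*(b)})\le\E_{P_Z}|m|+\tfrac12-\bar r+t+2e_B .
\end{equation}
Wherever the vote differs from $h^*$, so do classifiers carrying at least half of the weight. Thus
\[
I\{f^{\mathrm{vote}}\ne h^*\}\le2\sum_bw_b\,I\{\sign f^{*(b)}\ne h^*\}.
\]
Multiply by $2|m|$, integrate against $P_Z$, and use~\eqref{eq:excess} and~\eqref{eq:each}. As $t$ is arbitrary, the first claim follows.

By Carath\'eodory's theorem, a convex combination of points in a $p$-dimensional space is a convex combination of at most $p+1$ of them. Apply this to $f^\dagger$ and the classifiers with $w_b>0$, and let $S$ be the resulting index set. Then $I\{\sign f^\dagger\ne h^*\}\le\sum_{b\in S}I\{\sign f^{*(b)}\ne h^*\}$, and the same integration proves the second claim.
\end{proof}

\end{document}
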